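\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Integer endpoints make line routing of distance-limited drones NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
At most $n$ identical drones of limited range have to cover a segment (barrier) of length $L$ in the Euclidean plane. Every drone makes a round trip from one of $m$ depots, and the total length of the trips is minimized. The known algorithms require the parts of the barrier assigned to the depots to have integer endpoints, and their running time is polynomial in $L$ rather than in $\log L$. We ask whether this dependence on $L$ can be avoided.

We prove that the problem with integer endpoints is weakly NP-hard, even if the number of drones is unlimited and an additive error $L^\gamma$ is allowed, for any fixed $0\le\gamma<1$. We also determine the exponent of $L$. An additive error $\Delta\le L$ can be achieved in $O(mnL^2)$-independent fashion with $O(mn^3L/\Delta)$ operations. Under the Strong Exponential Time Hypothesis, the error $L^\gamma$ cannot be achieved in time $L^{1-\gamma-\varepsilon}$ times a polynomial in $n$ and the input length. This bound uses depots far from the barrier. If all depots project onto the barrier, the exact problem is still NP-hard, and the hypothesis excludes the exponent $1/2-\varepsilon$.
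\end{abstract}

\section{Introduction}
A pipeline, a border or a power line is often too long to be inspected in one flight. The inspection is then divided among several drones, each of which flies from a depot to the object, follows a part of it, and returns before its battery is empty. The object is modeled by a segment, called the \emph{barrier}. The MinSum problem asks for a division with the smallest total flight length.

Erzin and Shadrina \cite{ES25,ES25j} study this problem for identical drones that may be distributed freely among $m$ depots. To apply dynamic programming, they require the segment served by a depot to have integer endpoints. For a barrier of length $L$ they obtain the running time $O(mnL^2)$ with at most $n$ drones, and $O(mL^2)$ with unlimited drones, improving their earlier bound $O(mL^3)$. These algorithms are pseudo-polynomial. To our knowledge, no lower bound has been proved for the problem that they solve.

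Hardness results for neighboring problems rest on a difficult choice of which device does which job. Moving sensors onto a barrier with minimum total movement is NP-hard when their radii differ \cite{Czy10}. Covering collinear segments from one depot is polynomially solvable for the total length \cite{Bereg25}, but NP-hard when the trips must be balanced between two drones \cite{Diaz26}. No such choice is present here. The drones are identical, the depots have no capacities, and they may be taken from left to right \cite{ES25}. With real endpoints and a given sequence of depots, what remains is a convex program. Integrality thus looks like a harmless convenience. We ask what it does to the complexity of the problem.

The closest techniques come from number-theoretic optimization. Encoding a formula by residues goes back to Stockmeyer and Meyer \cite{SM73}, and congruences with intervals of residues are studied in \cite{DJK}. Lagarias \cite{Lag85} proved the hardness of simultaneous Diophantine approximation and of integer programs with two variables per inequality. Eisenbrand and Rothvo{\ss} \cite{ER09} treated one-sided approximation, and Bria\'nski et al.\ \cite{Bri25} treated integer programs whose constraints form a path. Our way of making a periodic pulse from two opposite roundings, and of shifting slopes by integers to obtain convexity, is close to the construction of Eisenbrand and H\"ahnle \cite{EH13} for lattice points in a translated polygon. These results do not apply directly. In MinSum the position of a depot determines both the cost and the constraint of a trip, and every depot is available for every trip.

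\subsection{Our Contribution}
We show that MinSum with integer endpoints is NP-hard. This holds for integer data written in binary, with or without a bound on the number of drones. It also holds whether integrality is required of all endpoints or, as in \cite{ES25}, only where the depot changes.

We then find the trade-off between time and accuracy. An additive error $L^\gamma$, $0\le\gamma<1$, can be achieved in $O(mn^3L^{1-\gamma})$ operations (Theorem~\ref{t:alg}). Achieving it is NP-hard, and under the Strong Exponential Time Hypothesis (SETH) the exponent $1-\gamma$ cannot be lowered, whatever polynomial in $n$ and the input length is allowed as a factor (Theorem~\ref{t:hard}). The main result is the lower bound; the algorithm shows that it is sharp.

In the hard instances the range of a drone is much larger than $L$. If the range is smaller than $L$ and all depots project onto the barrier, we obtain NP-hardness of the exact problem and, under SETH, exclude every exponent below $1/2$ (Corollary~\ref{c:near}).

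Section 2 states the problem. Section 3 gives the algorithm, and Section 4 proves the lower bounds. Section 5 discusses what remains open.

\section{Problem Formulation}
The input consists of positive integers $L,q,n$ and depots $d_i=(x_i,y_i)\in\mathbb Z^2$, $y_i\ge0$, $i=1,\dots,m$, all in binary. The barrier is the segment $[0,L]$ of the horizontal axis. Let $r_i(z)$ be the distance from $d_i$ to $(z,0)$. A drone from depot $i$ that covers $[a,b]$ travels a path of length
\[
 c_i(a,b)=r_i(a)+(b-a)+r_i(b).
\]

\begin{definition}
A \emph{cover} by $p$ drones consists of points $0=z_0<\dots<z_p=L$ and depots $i_1,\dots,i_p$ such that $c_{i_j}(z_{j-1},z_j)\le q$ for all $j$. Its \emph{length} is the sum of these $p$ numbers. It is a \emph{grid cover} if $z_j$ is an integer whenever $i_j\ne i_{j+1}$, and a \emph{strict grid cover} if all $z_j$ are integers.
\end{definition}

\noindent\textbf{\underline{Problem Integer MinSum.} Find a grid cover of minimum length that uses at most $n$ drones.}

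\smallskip
In the \emph{strict version} only strict grid covers are admitted. The optimum is denoted by $\OPT$. All our results hold for both versions. The lower bounds also hold for every class of covers between the two, and so they hold under the assumption of \cite{ES25} that each drone covers a length of at least 1.

Put $\varphi_i(z)=r_i(z)+(z-x_i)$ and $\psi_i(z)=r_i(z)-(z-x_i)$. Both functions are nonnegative, $\varphi_i$ is nondecreasing, $\psi_i$ is nonincreasing, and
\begin{equation}\label{e:split}
 c_i(a,b)=\psi_i(a)+\varphi_i(b),\qquad \varphi_i(z)\psi_i(z)=y_i^2 .
\end{equation}
In particular, shrinking a segment does not lengthen the path.

SETH \cite{IP01} asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in time $O(2^{(1-\varepsilon)N})$. The Exponential Time Hypothesis (ETH) implies that 3-SAT with $N$ variables and $C$ clauses cannot be solved in time $2^{o(N+C)}$ \cite{IPZ01}. We write $\poly$ for an arbitrary fixed polynomial in the input length, and $\|x\|$ for the distance from $x$ to the nearest integer.

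\section{Algorithm}
Fix a rational error $0<\Delta\le L$. As in the classical approximation scheme for the knapsack problem \cite{IK75}, we index the states by rounded cost. For each cost we record how far the barrier can be covered. The splitting (\ref{e:split}) makes each step linear in the number of states.

Let $r_0=\min_i r_i(0)$. A depot with $r_i(0)>r_0+2L$ is farther from every barrier point than the depot attaining $r_0$. All its drones can be moved to the latter, so we delete it. For the remaining depots, $2r_0-2L\le c_i(a,b)\le 2r_0+6L$. Hence all path lengths lie in $[h,h+9L]$, where $h=\lfloor 2r_0\rfloor-2L$. Put $\delta=\Delta/n$ and $J=n\lceil 9L/\delta\rceil$. The state $(k,e)$ allows $k$ drones and total length $kh+e\delta$.

\smallskip\noindent\textbf{Forward recursion.}
Set $a_{0,i}(e)=0$. For $k=1,\dots,n$, every depot $i$ and $e=0,\dots,J$, compute
\begin{align}
 U_{k,i}(e)&=\max_{0\le e'\le e}\bigl\{\min\{q,\,h+(e-e')\delta\}-\psi_i(a_{k-1,i}(e'))\bigr\},\label{e:U}\\
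 b_{k,i}(e)&=\max\{b\in[0,L]:\varphi_i(b)\le U_{k,i}(e)\},\notag\\
 F_k(e)&=\lfloor\max\nolimits_i b_{k,i}(e)\rfloor,\qquad
 a_{k,i}(e)=\max\{F_k(e),b_{k,i}(e)\}.\notag
\end{align}
In the strict version set $a_{k,i}(e)=F_k(e)$ instead. The maximum of an empty set is $-\infty$, and terms with $a_{k-1,i}(e')=-\infty$ are omitted.

\smallskip\noindent\textbf{Backward recursion.}
Among the states with $F_k(e)=L$, take one with the least $kh+e\delta$. Trace back the maximizers and build a cover as in the proof below. If there is no such state, report that no cover exists.

\begin{theorem}\label{t:alg}
For either version of Integer MinSum, the algorithm finds a feasible cover of length at most $\OPT+\Delta$ whenever a feasible cover exists. It performs $O(mn^3L/\Delta)$ operations. Each can be carried out exactly in time polynomial in $n$ and the bit length of the input and of $\Delta$.
\end{theorem}

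\begin{proof}
Call a cover of $[0,a]$ that obeys the grid rule \emph{open for $i$} if $a$ is an integer or, in the non-strict version, its last drone comes from depot $i$. We claim that if $a_{k,i}(e)$ is finite, then some $[0,a]$ with $a\ge a_{k,i}(e)$ has a cover open for $i$ with at most $k$ drones and length at most $kh+e\delta$. For $k=0$ take the empty cover.

For the induction step, let $b=b_{k,i}(e)$ be finite and let $e'$ attain (\ref{e:U}). Take the cover of $[0,a]$ given by the claim for $a_{k-1,i}(e')$. We have
\[
 0\le\psi_i(a)+\varphi_i(b)\le\min\{q,\,h+(e-e')\delta\}.
\]
If $\lfloor b\rfloor>a$, add a drone from depot $i$ on $[a,\lfloor b\rfloor]$; otherwise cut the cover at $\lfloor b\rfloor$. The result is open for every depot, which accounts for $F_k(e)$. In the non-strict version we may instead add a drone on $[a,b]$ if $b>a$, and change nothing otherwise. The result is open for $i$. This proves the claim.

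Now take an optimal cover, with path lengths $c_1,\dots,c_p$, and put $e_j=\sum_{l\le j}\lceil(c_l-h)/\delta\rceil\le J$. If $a_{j-1,i_j}(e_{j-1})\ge z_{j-1}$, then $b_{j,i_j}(e_j)\ge z_j$ by (\ref{e:split}) and (\ref{e:U}). For $j<p$ the grid rule then gives $a_{j,i_{j+1}}(e_j)\ge z_j$. By induction $F_p(e_p)=L$, and $ph+e_p\delta\le\OPT+\Delta$.

For fixed $k$ and $i$, the indices $e'$ with $h+(e-e')\delta\ge q$ form a prefix that grows with $e$. The other indices form a sliding window, on which the term in (\ref{e:U}) is $h+e\delta$ plus a function of $e'$ alone. A running maximum and a monotone queue therefore give all $U_{k,i}(e)$ in $O(J)$ operations. When $\varphi_i(0)\le U<\varphi_i(L)$, we have $b=x_i+(U-y_i^2/U)/2$, or $b=x_i$ if $U=0$. The total is $O(mnJ)=O(mn^3L/\Delta)$.

Finally, if $a_{k,i}(e)$ is finite and not an integer, then $\psi_i(a_{k,i}(e))=y_i^2/U_{k,i}(e)$. So each $U$ arises from the square root of a single integer by at most $n$ linear fractional maps with rational coefficients. All numbers are thus of degree at most two over $\mathbb Q$ and of polynomial bit length, and they can be compared and rounded exactly.\qed
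\end{proof}

\section{Lower Bounds}
We build an instance in which every good cover is essentially determined by its middle endpoint $t$. To the right of $t$ it pays to move each endpoint as far right as the range allows, and to the left of $t$ as far left. Rounding to integers causes losses, which are sawtooth functions of $t$. The losses of the $j$th drone on the right and the $j$th drone on the left add up to a constant, plus 1 if $t$ fails the $j$th of a list of congruence tests. One further depot on each side magnifies the losses.

\subsection{Congruence Tests}
A \emph{test} is a triple of integers $(p,a,h)$ with $0\le a<p$ and $1\le h<p$. An integer $\tau$ \emph{passes} it if $\tau$ is congruent modulo $p$ to one of $a,\dots,a+h-1$. The next lemma is the encoding of \cite{SM73}, applied to blocks of variables.

\begin{lemma}\label{l:sat}
Fix $k$. From a $k$-CNF formula with $N$ variables and $C$ clauses one can compute in polynomial time an integer $T$ and a list of tests with moduli $N^{O(1)}$ with the following properties. If the formula is satisfiable, some integer $\tau\in[0,T)$ passes all tests. Otherwise no integer does. One can also ensure either that $T\le2^{N+o(N)}$ or that there are at most $N+C$ tests.
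\end{lemma}

\begin{proof}
Let $b=\lceil\log_2N\rceil$ or $b=1$. Split the variables into $G=\lceil N/b\rceil$ blocks of size $b$, adding dummy variables if necessary. Assign to the blocks the first $G$ primes above $2^b$. These are $O(N\log N)$. Let $T$ be their product.

For each block, one test requires the residue of $\tau$ modulo its prime to lie in $\{0,\dots,2^b-1\}$. The binary digits of this residue are the values of the variables. Now take a clause and an assignment to the at most $k$ blocks that it meets which falsifies it. By the Chinese remainder theorem, this assignment corresponds to one residue modulo the product of their primes. Add a test excluding that residue.

There are at most $G+2^{kb}C$ tests, and the residues modulo $T$ that pass them correspond to the satisfying assignments. For $b=1$ there are at most $N+C$ tests. For $b=\lceil\log_2N\rceil$ we have $\log_2T\le G(b+O(\log\log N))=N+o(N)$.\qed
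\end{proof}

Number the tests $(p_j,a_j,h_j)$ by $j=2,\dots,K$, and let $P=\max p_j$. Put
\[
 \mu=\frac1{100KP},\qquad \eta=\mu^3,\qquad M=\frac{K+1}{\eta}.
\]
The numerical estimates below use $K\ge2$, $K\mu\le1/200$ and $K^3\eta<10^{-6}$. Define $\omega_1=1/M$, $\theta_1=0$, $\rho_1=\mu$, and for $j\ge2$
\[
 \omega_j=\frac{j+1/p_j}{M},\qquad \theta_j=\frac{2a_j+h_j-1}{2p_j},\qquad \rho_j=\frac{h_j}{2p_j}.
\]
Then $\omega_j\le\eta$, $\ \omega_{j+1}-\omega_j\ge1/(2M)$ and $2\rho_j\le1-2\mu$.

\begin{lemma}\label{l:arcs}
If $\tau$ passes all tests, then $t=M\tau$ satisfies $\|\omega_jt-\theta_j\|\le\rho_j-\mu$ for $j=1,\dots,K$. If some $t$ satisfies $\|\omega_jt-\theta_j\|\le\rho_j+\mu$ for $j=1,\dots,K$, then some integer passes all tests.
\end{lemma}

\begin{proof}
The number $\|\tau/p_j-\theta_j\|$ is at most $\rho_j-1/(2p_j)$ if $\tau$ passes test $j$, and at least $\rho_j+1/(2p_j)$ otherwise. This gives the first statement. In the second, the condition for $j=1$ gives an integer $\tau$ with $|t/M-\tau|\le2\mu$. For $j\ge2$ we then have $\|\tau/p_j-\theta_j\|\le\rho_j+(2K+3)\mu<\rho_j+1/(2p_j)$.\qed
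\end{proof}

\subsection{Placing the Depots}
Let $E\ge M^2$ be an integer, the magnification, to be chosen later. Put
\begin{gather*}
 H=M^2T,\qquad L=16EH,\qquad q=2ML^2,\qquad m=2K+4,\\
 B=\bigl(K-\tfrac1{20}\bigr)H,\qquad X=(K+3)H+\frac q2,\qquad \xi=\frac{H}{100M}\ge 1000K .
\end{gather*}
We shift the barrier by an integer to $[-L/2,L/2]$. The depots will be so far away that, for each of them, $q-2r(x)$ is almost affine on the barrier. We first choose these affine functions.

Let $A_j=1+\omega_1+\dots+\omega_j\le1+K\eta$ for $0\le j\le K$, and let $A_{K+1}=E$. For $1\le j\le K+1$ put $\bar A_j=(A_{j-1}+A_j)/2$ and $\sigma_j=(A_j-A_{j-1})/\bar A_j$. Then
\begin{equation}\label{e:sigma}
 1+\frac{\sigma_j}2=\frac{A_j}{\bar A_j},\qquad 1-\frac{\sigma_j}2=\frac{A_{j-1}}{\bar A_j},\qquad \frac3E\le2-\sigma_{K+1}\le\frac6E .
\end{equation}
For $j\le K$ we have $1/(3M)\le\sigma_j=\omega_j/\bar A_j\le\eta$, and for $j<K$
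\begin{equation}\label{e:slopes}
 \sigma_{j+1}-\sigma_j\ge\frac1{2M(1+K\eta)}-\eta^2\ge\frac1{3M}.
\end{equation}
Let $\Lambda$ be the even continuous function with $\Lambda(0)=H$ that has slope $\sigma_j$ on $[(j-1)H,jH]$ for $j\le K$, and slope $\sigma_K$ beyond $KH$. It is convex, and $H\le\Lambda(x)\le H+\eta|x|$. Let $\Lambda_j$ be the affine function equal to $\Lambda$ on $[(j-1)H,jH]$.

The sign $s\in\{+1,-1\}$ denotes the right or the left side. For $j\le K$, let $\ell_j^s$ be the least number such that
\begin{equation}\label{e:phase}
 \ell_j^s\ge\Lambda\bigl((j-\tfrac12)H\bigr),\qquad \ell_j^s\equiv\rho_j-s\theta_j\pmod 1 .
\end{equation}
Put $Z_0^s=0$ and $Z_j^s=\ell_1^s+\dots+\ell_j^s$. Define
\begin{gather*}
 \lambda_j^s(x)=\ell_j^s+\sigma_j\Bigl(x-\frac{Z_{j-1}^s+Z_j^s}2\Bigr)\qquad(1\le j\le K),\\
 \lambda_{K+1}^s(x)=\sigma_{K+1}(x-B),\qquad \lambda_{K+2}^s(x)=2\bigl(x-(K+3)H\bigr).
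\end{gather*}
Since $H\le\ell_j^s\le(1+2K\eta)H$, for $j\le K$ and all $x$ we get
\begin{equation}\label{e:close}
 0\le Z_j^s-jH\le2K^2\eta H,\qquad |\lambda_j^s(x)-\Lambda_j(x)|\le1+2K^2\eta^2H\le\xi .
\end{equation}

\begin{lemma}\label{l:depots}
For each $s$ and $j\le K+2$ one can compute in polynomial time an integer point $d_j^s$, with abscissa in $[-X,X]$ and nonnegative ordinate, whose distance function $r$ satisfies
\[
 |q-2r(sx)-\lambda_j^s(x)|\le6\eta\qquad\text{for }|x|\le L/2 .
\]
\end{lemma}

\begin{proof}
Take $d_{K+2}^s=(sX,0)$, for which the error is zero. Let $j\le K+1$. By reflection we may assume $s=+1$. Write $\lambda_j^s(x)=\sigma x+\kappa$, where $|\kappa|\le2KH$. Put $R=(q-\kappa)/2$, so that $2L^2/\eta\le R\le X$. We need $|r(x)-(R-\sigma x/2)|\le3\eta$.

Consider the point $R\,(\sigma/2,\sqrt{1-\sigma^2/4})$. Let $u$ be its larger coordinate and $v$ its smaller one. Then $1/L\le v/R\le\eta$. Indeed, $v/R=\sigma_j/2$ for $j\le K$, and $1/E\le(v/R)^2\le6/E$ for $j=K+1$ by (\ref{e:sigma}).

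Put $v'=\sqrt{R^2-\lfloor u\rfloor^2}$, and obtain $d$ by replacing $u,v$ with $\lfloor u\rfloor,\lfloor v'\rfloor$. This requires only integer parts of square roots of rationals. As $0\le v'^2-v^2\le2R$, we have $0\le v'-v\le R/v\le L$. So each coordinate has moved by at most $L$, and $0\le R^2-|d|^2\le2v'\le2\eta R+2L$. For $|x|\le L/2$ it follows that
\[
 \bigl|r(x)^2-(R-\sigma x/2)^2\bigr|\le2\eta R+2L+L^2+L^2/4\le3\eta R .
\]
It remains to divide by $r(x)+R-\sigma x/2\ge R$.\qed
\end{proof}

These $m$ points are the depots. We call $d_j^s$ a \emph{test depot} if $j\le K$, an \emph{amplifier} if $j=K+1$, and an \emph{end depot} if $j=K+2$. Its \emph{profile} is the function $x\mapsto\lambda_j^s(sx)$. By Lemma~\ref{l:depots}, a drone from $d_j^s$ that covers the segment between $sa$ and $sb$, $a\le b$, travels
\begin{equation}\label{e:trip}
 q+(b-a)-\lambda_j^s\Bigl(\frac{a+b}2\Bigr),\quad\text{up to an error of at most }6\eta .
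\end{equation}
For an end depot the length is exactly $2(X-a)$.

\subsection{Structure of the Covers}
In a cover by exactly $m$ drones, let $t$ be the middle endpoint. Denote the endpoints from $t$ outwards on side $s$ by $sz_0^s,\dots,sz_{K+2}^s$, so that $z_0^s=st$ and $z_{K+2}^s=L/2$. \emph{Segment $(j,s)$} lies between $sz_{j-1}^s$ and $sz_j^s$. The cover is \emph{standard} if each segment $(j,s)$ is served from $d_j^s$. The next lemma does not use integrality.

\begin{lemma}\label{l:structure}
Every cover has at least $m$ drones. If it has exactly $m$, then:
\begin{enumerate}
\item[(a)] on segment $(j,s)$ with $j\le K$, the path from $d_j^s$ is shorter by at least $5\xi$ than the path from any other depot;
\item[(b)] segment $(K+1,s)$ is served from $d_{K+1}^s$;
\item[(c)] on segment $(K+2,s)$, the path from $d_{K+2}^s$ is the shortest.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{e:trip}) with $a=b$, the amplifier $d_{K+1}^s$ reaches a point $sx$ only if $x>B-1$. The end depot $d_{K+2}^s$ reaches it only if $x\ge(K+3)H$. Suppose that a test depot serves a segment of length $\ell$ that meets $[-(K+2)H,(K+2)H]$. By (\ref{e:close}) and (\ref{e:trip}), $\ell\le H+\eta((K+2)H+\ell/2)+\xi+6\eta$, whence
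\begin{equation}\label{e:short}
 \ell\le(1+\mu)H .
\end{equation}

Only test depots reach the interval $I=[-B+1,B-1]$, and its length exceeds $(2K-1)(1+\mu)H$. So at least $2K$ segments meet $I$. All segments that meet $I$ lie in $(-(K+1)H,(K+1)H)$.

No single drone covers $[a,b]=[(K+2)H,L/2]$. By the first paragraph, only the right amplifier could do so. For it, (\ref{e:sigma}) gives
\begin{align*}
 \lambda_{K+1}^+\Bigl(\frac{a+b}2\Bigr)-(b-a)
 &=\Bigl(1+\frac{\sigma_{K+1}}2\Bigr)(a-B)-\Bigl(1-\frac{\sigma_{K+1}}2\Bigr)(b-B)\\
 &\le4.1H-\frac3{2E}\cdot7EH<-H ,
\end{align*}
so the path is too long. Thus at least two segments meet $[a,b]$, and at least two meet its mirror image. None of them meets $I$. Hence there are at least $m$ segments.

Suppose that there are exactly $m$. Then the middle $2K$ segments cover $I$, so $z_K^s\ge B-1$. Also $z_{K+1}^s\ge(K+2)H$. For $0\le j\le K$, counting segments from both ends of $I$ and using (\ref{e:short}), we obtain
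\[
 B-1-(K-j)(1+\mu)H\le z_j^s\le-B+1+(K+j)(1+\mu)H .
\]
Therefore $|z_j^s-jH|\le H/10$.

(a) Let $sx$ be the midpoint of the segment. Then $|x-(j-\frac12)H|\le H/10$. By convexity and (\ref{e:slopes}), $\Lambda_j(x)$ exceeds the value at $x$ of every other affine piece of $\Lambda$, including the pieces on the negative side, by at least $\frac H4\cdot\frac1{3M}>8\xi$. By (\ref{e:close}), the profile of $d_j^s$ at $sx$ exceeds that of every other test depot by at least $6\xi$. It is also at least $H-\xi\ge6\xi$, while the remaining four profiles are negative there. Now apply (\ref{e:trip}).

(b) The segment has length at least $1.9H$ and contains $sz_K^s$, where $0<z_K^s<(K+1)H$. The first paragraph excludes every other depot.

(c) The midpoint $sx$ has $x\ge4EH$. Hence
\[
 \lambda_{K+2}^s(x)-\lambda_{K+1}^s(x)=(2-\sigma_{K+1})(x-B)-6.1H\ge9H-6.1H>1 .
\]
Moreover, $\lambda_{K+2}^s(x)\ge x>\Lambda(x)+\xi+1$, and the amplifier and end depot of the other side have negative profiles at $sx$. Apply (\ref{e:trip}) again.\qed
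\end{proof}

\subsection{Calculating the Length of a Cover}
For any real $t$ and any sequences $z_0^s=st,z_1^s,\dots,z_{K+1}^s$, define the \emph{losses}
\[
 w_j^s=\lambda_j^s\Bigl(\frac{z_{j-1}^s+z_j^s}2\Bigr)-(z_j^s-z_{j-1}^s),\qquad 1\le j\le K+1 .
\]
By (\ref{e:trip}), the path from $d_j^s$ on segment $(j,s)$ has length $q-w_j^s$, up to $6\eta$. For it to be feasible, $w_j^s\ge-6\eta$ is necessary and $w_j^s\ge6\eta$ is sufficient.

Put $Z_{K+1}^s=B+E(Z_K^s-B)/A_K$. The sequence $Z_0^s,\dots,Z_{K+1}^s$ has zero losses, and (\ref{e:close}) gives
\begin{equation}\label{e:Zlast}
 0.04EH\le Z_{K+1}^s-B\le0.06EH .
\end{equation}
Let $u_j^s=z_j^s-Z_j^s$. By (\ref{e:sigma}), $w_j^s=(A_ju_{j-1}^s-A_{j-1}u_j^s)/\bar A_j$. Solving this recurrence, we get
\begin{equation}\label{e:u}
 u_j^s=A_j\Bigl(st-\sum_{i=1}^jg_iw_i^s\Bigr),\qquad g_i=\frac12\Bigl(\frac1{A_{i-1}}+\frac1{A_i}\Bigr)\le1 .
\end{equation}
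Put $\beta_j=g_j-1/(2E)$. Then $1-2K\eta\le\beta_j\le1$ for $j\le K$, and $0<\beta_{K+1}\le1$. Finally, put
\[
 \Gamma_0=2(K+1)q+2\sum_s(X-Z_{K+1}^s),\qquad S=2\sum_{j=1}^K\rho_j,\qquad \Gamma=\Gamma_0+2ES .
\]
These are rational numbers computable in polynomial time, with $\Gamma_0\le mq$ and $S\le K$.

\begin{lemma}\label{l:length}
(a) The length of a standard cover differs by at most 1 from
\[
 \Gamma_0+2E\sum_s\sum_{j=1}^{K+1}\beta_jw_j^s .
\]
(b) If $z_0^s,\dots,z_K^s$ are integers and $\sum_{j\le K}|w_j^s|\le2K$, then for $1\le j\le K$
\begin{equation}\label{e:cong}
 w_j^s\equiv\rho_j+s(\omega_jt-\theta_j)+e_j^s\pmod1,\qquad |e_j^s|\le\mu/4 .
\end{equation}
\end{lemma}

\begin{proof}
(a) Up to $6(K+1)\eta$, side $s$ contributes $\sum_{j\le K+1}(q-w_j^s)+2(X-z_{K+1}^s)$. Substitute (\ref{e:u}) with $j=K+1$. The terms $-2Est$ of the two sides cancel.

(b) As $z_j^s-z_{j-1}^s$ is an integer, $w_j^s\equiv\ell_j^s+\sigma_j(u_{j-1}^s+u_j^s)/2\pmod 1$. By (\ref{e:u}), the last term differs from $\sigma_j\bar A_jst=s\omega_jt$ by at most $\eta A_K\cdot2K\le\mu/4$. Now use (\ref{e:phase}).\qed
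\end{proof}

\begin{lemma}\label{l:yes}
If an integer $\tau\in[0,T)$ passes all tests, then there is a strict grid cover by $m$ drones of length at most $\Gamma+E/2$.
\end{lemma}

\begin{proof}
Put $t=M\tau$. On each side, for $j=1,\dots,K+1$ in turn, let $z_j^s$ be the largest integer with $w_j^s\ge6\eta$. Increasing $z_j^s$ by 1 decreases $w_j^s$ by $1-\sigma_j/2$. Hence $w_j^s\in[6\eta,6\eta+1)$, and $w_{K+1}^s\le6\eta+3/E$.

By (\ref{e:u}), $|u_j^s|\le A_j(MT+2K+2)\le A_jH/100$. Together with (\ref{e:close}) and (\ref{e:Zlast}), this gives
\[
 z_0^s<z_1^s<\dots<z_K^s<(K+3)H<z_{K+1}^s<L/2 .
\]
So the points are correctly ordered, and the end drones travel $2(X-z_{K+1}^s)<q$. We have obtained a standard strict grid cover.

By Lemma~\ref{l:arcs}, $\omega_jt-\theta_j\equiv\varepsilon_j\pmod1$ with $|\varepsilon_j|\le\rho_j-\mu$. By (\ref{e:cong}), $w_j^s$ is congruent to $\rho_j+s\varepsilon_j+e_j^s$ for $j\le K$. The latter number lies in $[3\mu/4,2\rho_j]\subset[6\eta,6\eta+1)$, so the two are equal. Thus $w_j^++w_j^-\le2\rho_j+\mu/2$, and the sum of all losses is at most $S+0.01$. By Lemma~\ref{l:length}(a), the length is at most $\Gamma+0.02E+1\le\Gamma+E/2$.\qed
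\end{proof}

\begin{lemma}\label{l:no}
If a grid cover, with any number of drones, has length at most $\Gamma+3E/2$, then some integer passes all tests.
\end{lemma}

\begin{proof}
All profiles are at most $L$ on the barrier, so every path has length at least $q-2L$. Since
\[
 (m+1)(q-2L)>mq+2E(K+1)\ge\Gamma+3E/2,
\]
the cover has at most $m$ drones. By Lemma~\ref{l:structure} it has exactly $m$, and the standard cover with the same endpoints is feasible and no longer. Hence $w_j^s+6\eta\ge0$ for all $j\le K+1$, and Lemma~\ref{l:length}(a) gives
\[
 \sum_s\sum_{j\le K+1}\beta_j(w_j^s+6\eta)\le S+0.76 .
\]
Drop the terms with $j=K+1$ and use $\beta_j\ge1-2K\eta$. We obtain
\begin{equation}\label{e:sum}
 \sum_s\sum_{j\le K}(w_j^s+6\eta)\le S+0.8,\qquad\text{and so}\qquad\sum_s\sum_{j\le K}|w_j^s|\le K+1 .
\end{equation}

For $j\le K$, the path from $d_j^s$ on segment $(j,s)$ therefore has length at least $q-K-2$. By Lemma~\ref{l:structure}(a), the path from any other depot is longer than $q$. Together with Lemma~\ref{l:structure}(b), this shows that the given cover itself serves segment $(j,s)$ from $d_j^s$ for all $j\le K+1$. So the depot changes at each of the points $sz_0^s,\dots,sz_K^s$. These points are integers, and (\ref{e:cong}) applies.

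Adding (\ref{e:cong}) for the two sides, we get
\[
 w_j^++w_j^-=2\rho_j+\nu_j+e_j^++e_j^-,\qquad \nu_j\in\mathbb Z .
\]
The left side is at least $-12\eta$, and $2\rho_j\le1-2\mu$. Hence $\nu_j>-1$, that is, $\nu_j\ge0$. By (\ref{e:sum}), $\sum_j\nu_j\le0.8+K\mu/2<1$. So all $\nu_j$ vanish, and $-6\eta\le w_j^+\le2\rho_j+\mu/2+6\eta$. By (\ref{e:cong}),
\[
 \|\omega_jt-\theta_j\|\le|w_j^+-\rho_j-e_j^+|\le\rho_j+\mu\qquad(1\le j\le K).
\]
Lemma~\ref{l:arcs} completes the proof.\qed
\end{proof}

\subsection{Complexity of the Problem}

\begin{theorem}\label{t:hard}
Fix a rational $\gamma\in[0,1)$. Consider the task of finding $\OPT$ within additive error $L^\gamma$, for either version of Integer MinSum, and either with $n=m$ or with an unlimited number of drones.
\begin{enumerate}
\item[(a)] The task is NP-hard.
\item[(b)] Under SETH it cannot be solved in time $L^{1-\gamma-\varepsilon}\poly$ for any $\varepsilon>0$.
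\item[(c)] Under ETH it cannot be solved in time $2^{o(m)}\poly$.
\end{enumerate}
The same holds for finding a feasible cover of length at most $\OPT+L^\gamma$.
\end{theorem}

\begin{proof}
Given a $k$-CNF formula, apply Lemma~\ref{l:sat} and build the instance with
\[
 E=M^2\Bigl\lceil\bigl(4(16H)^\gamma\bigr)^{1/(1-\gamma)}\Bigr\rceil .
\]
Then $L^\gamma\le E/4$ and $L\le M^{O(1)}T^{1/(1-\gamma)}$. The values $K$ and $M$ are polynomial in the size of the formula, and the construction takes polynomial time.

By Lemmas~\ref{l:yes} and~\ref{l:no}, $\OPT\le\Gamma+E/2$ if the formula is satisfiable, and $\OPT>\Gamma+3E/2$ otherwise. This holds for both versions and for every $n\ge m$. To decide satisfiability, compare the estimate with $\Gamma+E$. If a cover is returned instead, evaluate its length to within 1 and compare that. This proves (a).

For (b), we may assume $\varepsilon<1-\gamma$. Take $T\le2^{N+o(N)}$ in Lemma~\ref{l:sat}. The assumed algorithm would solve $k$-SAT in time $2^{(1-\varepsilon)N+o(N)}$ for every fixed $k$. For (c), take $k=3$ and the other option of Lemma~\ref{l:sat}, which gives $m=O(N+C)$.\qed
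\end{proof}

Since the bound (b) holds with $n=m$, it allows any factor polynomial in $n$. It therefore matches Theorem~\ref{t:alg} with $\Delta=\lfloor L^\gamma\rfloor$.

\begin{corollary}\label{c:near}
Restrict either version of Integer MinSum to instances with $q<L$ and $0\le x_i\le L$ for all $i$.
\begin{enumerate}
\item[(a)] The problem is NP-hard. Under SETH it cannot be solved in time $L^{1/2-\varepsilon}\poly$ for any $\varepsilon>0$.
\item[(b)] A $(1+\alpha)$-approximate cover cannot be found in time $(\log(1/\alpha))^{O(1)}\poly$ unless $\mathrm P=\mathrm{NP}$. Under SETH it cannot be found in time $(1/\alpha)^{1/2-\varepsilon}\poly$ for any $\varepsilon>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $E=M^2$ and $T\le2^{N+o(N)}$, and extend the barrier to $[-X,X]$. It contains the abscissas of all depots, and its length satisfies $q<2X\le2^{2N+o(N)}$.

The cover of Lemma~\ref{l:yes} extends to the new barrier at no cost, because its end drones already fly along the added parts. Conversely, a grid cover of the new barrier restricts to a grid cover of the old one that is no longer. So the gap between $\Gamma+E/2$ and $\Gamma+3E/2$ persists, which gives (a).

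For (b), take $1/\alpha=(m+1)q\le2^{2N+o(N)}$. If the formula is satisfiable, a $(1+\alpha)$-approximate cover has length at most $\Gamma+E/2+1$. So the two cases are again distinguished.\qed
\end{proof}

\subsection{Illustration}
Consider the test ``$\tau\bmod5\in\{0,1,2\}$'', for which $\theta_j=0.2$ and $\rho_j=0.3$. Let $t=M\tau$, and let every drone go as far outwards as the grid permits. Apart from the small errors $e_j^s$, the losses $w_j^+$ and $w_j^-$ are the fractional parts of $0.1+\tau/5$ and $0.5-\tau/5$:
\[
\begin{array}{c|ccccc}
 \tau\bmod5&0&1&2&3&4\\\hline
 w_j^+&\ 0.1\ &\ 0.3\ &\ 0.5\ &\ 0.7\ &\ 0.9\ \\
 w_j^-&0.5&0.3&0.1&0.9&0.7\\\hline
 \text{sum}&0.6&0.6&0.6&1.6&1.6
\end{array}
\]
A failed test shortens the part covered from the test depots by about 1. The two amplifier drones then fall short by about $E$ in total. The end drones have to cover this distance and fly back over it, which costs about $2E$.

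The gap is due to rounding alone. With real endpoints one can take $t=0$ and make all losses equal to $6\eta$. By Lemmas~\ref{l:structure} and~\ref{l:length}(a), the shortest cover by $m$ drones with real endpoints then has length within $E/100$ of $\Gamma_0$, whatever the formula is.

\section{Conclusion}
Integer endpoints were introduced in MinSum to make dynamic programming finite. We have shown that the resulting problem is weakly NP-hard, although the drones are identical and the depots have no capacities. So the pseudo-polynomial algorithms of \cite{ES25} cannot be replaced by polynomial ones unless $\mathrm P=\mathrm{NP}$. For additive error $L^\gamma$, the best exponent of $L$ is $1-\gamma$ under SETH, when factors polynomial in $n$ and the input length are allowed.

Our lower bounds do not apply to the problem with real endpoints, and they need a growing number of depots. For depots that project onto the barrier, we have excluded only exponents below $1/2$. The loss occurs because the reduction needs almost affine distance functions, and this requires a range at least quadratic in the number of positions being tested. We do not know whether such instances can be solved in time $\sqrt L$ times a polynomial in $n$ and the input length.

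\end{document}
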